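\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}{\noindent {\bf Proof.}}{\hfill$\square$\par\vspace{3mm}}

\newcommand{\la}{\leftarrow}
\newcommand{\TSize}{\mathit{TSize}}
\newcommand{\len}{\mathit{len}}
\newcommand{\map}[2]{\langle #1,#2\rangle}

\title{Input Termination Is Undecidable for One Clause\\
That Only Rearranges Its Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bossi, Etalle and Rossi proved that a simply-moded, input-recursive logic
program is input terminating exactly when it is quasi recurrent with respect
to some level mapping. We ask how far this characterization can be made
effective.

We look at programs made of one \emph{rearranging} clause: all positions are
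input, the list constructor is the only function symbol, and each variable
occurs exactly once in each atom. With one recursive call, input termination
is decidable and level mappings of linear growth suffice. We show that with
two recursive calls it is undecidable, in fact $\Pi^0_1$-complete, and that
level mappings of exponential growth can be necessary. The proof shows that
it is undecidable whether the semigroup generated by two given elements of
Thompson's group $V$ contains the identity.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%

A logic programming system with dynamic scheduling suspends an atom until its
arguments carry enough information for it to be resolved.
\emph{Input-consuming} derivations \cite{Sma99} give an abstract account of
this behavior: a step is allowed only if it leaves the input arguments of the
selected atom as they are. Besides succeeding or failing, a derivation may
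then stop in a \emph{deadlock}.

Two small programs illustrate termination by deadlock. The first is the
recursive clause of \texttt{REVERSE} with accumulator, without its output
argument.
\begin{verbatim}
    mode p(In,In).
    p([X|Ls], Rs) <- p(Ls, [X|Rs]).
\end{verbatim}
The query \verb+p([A,B|Ls],Rs)+ makes two steps and then deadlocks. Every
other query terminates as well, because the first argument shrinks. The
second program, which we call \texttt{COUNTER}, has the same mode.
\begin{verbatim}
    p([[A|B]|Ls], [[[X|C]|D]|Rs]) <-
        p(Ls, [[A|B],[[X|C]|D]|Rs]),
        p([[C,X|D],[B|A]|Ls], Rs).
\end{verbatim}
Its first call is again a step of \texttt{REVERSE}. Its second call reshapes
two list elements and moves one of them back. Neither call creates, copies,
discards or compares any data. This program also terminates on every query,
but we shall see that its recursion can be exponentially deep.

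Bossi, Etalle and Rossi \cite{BER02} call a program \emph{input terminating}
if its input-consuming derivations from nicely-moded queries are all finite.
They prove that, for simply-moded and input-recursive programs, this property
is equivalent to \emph{quasi recurrency}, that is, to the existence of a
level mapping which decreases at every recursive call. Their method covers
termination by deadlock, and both programs above fall under their theorem.

The theorem does not say how large the level mapping has to be, or whether
its existence can be checked. For the whole class no algorithm is to be
expected, since the class contains simulators of Turing machines. The usual
simulators, however, have many clauses, branch on constants, and build terms
of growing size. One may hope for an effective criterion once these features
are taken away. We show that there is none even when all of them are removed
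together.

\subsection*{Contributions of this paper}

We call a clause $p(s)\la p(t_1),\ldots,p(t_k)$ with mode $p(\mathit{In})$
\emph{rearranging} if $s,t_1,\ldots,t_k$ are linear, have the same variables,
and contain no function symbol other than the list constructor. In
particular, they contain no constant.

Our main result is that input termination, and hence quasi recurrency, is
$\Pi^0_1$-complete for a single rearranging clause with $k=2$
(Theorem~\ref{thm:main}). The first of the two calls may be required to be a
step of \texttt{REVERSE}. Consequently, no sound proof method with checkable
certificates is complete for these clauses, and no computable function bounds
the size of a smallest looping query.

We also determine the growth of the level mappings that are needed. An input
terminating rearranging clause always has a level mapping below $4^N$ on
inputs of size $N$ (Lemma~\ref{lem:chains}). Every level mapping for
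\texttt{COUNTER} reaches $2^n$ on an input of size $6n+13$
(Theorem~\ref{thm:counter}).

In both results the number of calls is optimal. For $k=1$ the problem is
decidable, and linear growth suffices (Theorem~\ref{thm:one}). This case is
known in substance, and we include a short proof to make the boundary
explicit.

Our approach is to read each call as an element of Thompson's group $V$. The
clause has a looping query precisely when some nonempty product of its calls
is the identity. Together with a theorem of Bell and Potapov \cite{BP10},
this observation already gives undecidability for 48 calls. The main work
lies in getting down to two.

After the preliminaries of Section~\ref{sec:prel},
Section~\ref{sec:rearr} relates rearranging clauses to $V$.
Section~\ref{sec:one} deals with one call. Sections~\ref{sec:exp}
and~\ref{sec:undec} prove the two lower bounds for two calls.
Section~\ref{sec:appl} draws consequences for termination analysis, and
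Section~\ref{sec:concl} compares our results with the literature.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%

For the standard notions of logic programming we follow \cite{Apt97}.

\subsection{Terms and Skeletons}

The language contains the list constructor $[\,\cdot\,|\,\cdot\,]$ and
possibly other function symbols. By $\TSize(r)$ we denote the number of
occurrences of function and constant symbols in the term $r$.

A \emph{skeleton} is a linear term built from variables and the list
constructor alone. Its positions are words over $\{0,1\}$, where $0$ selects
the head and $1$ the tail. The length of a word $u$ is $\len(u)$. Positions of
variables are \emph{leaves}, and the other positions are \emph{inner}. Thus a
skeleton $s$ has $\TSize(s)$ inner positions and $\TSize(s)+1$ leaves. It is
\emph{complete of depth $d$} if all its leaves have length $d$.

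Every term $r$ can be written as $r^\circ\gamma$, where $r^\circ$ is a
skeleton and $\gamma$ maps no variable of $r^\circ$ to a term of the form
$[\,\cdot\,|\,\cdot\,]$. We call $r^\circ$, which is unique up to renaming,
the \emph{skeleton of $r$}. The term $r$ is an instance of a skeleton $s$ iff
every inner position of $s$ is an inner position of $r^\circ$.

\subsection{Programs and Input Termination}

We recall what we need from \cite{BER02}. A \emph{mode} declares each argument
position to be input or output. A derivation step is \emph{input-consuming} if
its mgu, which we take to be relevant, does not change the input arguments of
the selected atom. The conditions of being \emph{nicely-moded} and
\emph{simply-moded} restrict the terms in output positions and the
occurrences of their variables. Our programs have no output positions, so all
our clauses and queries satisfy both conditions. A program is
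\emph{input-recursive} if, in each clause, the input variables of the
recursive calls are input variables of the head.

A program is \emph{input terminating} if no nicely-moded query has an infinite
input-consuming derivation. A \emph{moded level mapping} assigns to each atom
$A$, ground or not, a natural number $|A|$ that is invariant under renaming
and does not depend on the output arguments. A program is \emph{quasi
recurrent} wrt.\ $|\;|$ if $|H|>|B|$ whenever $H$ is the head and $B$ is a
recursive call in an instance of one of its clauses.

\begin{theorem}[{\cite[Sections 5 and 6]{BER02}}]
\label{thm:ber}
A simply-moded and input-recursive program is input terminating iff it is
quasi recurrent wrt.\ some moded level mapping.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Rearranging Clauses}
\label{sec:rearr}
%%%%%%%%%%%%%%%%%%%%%%%%

This section defines our class of programs, describes their least level
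mappings, and translates their termination problem into group theory.

\subsection{Chains and Level Mappings}

\begin{definition}[Rearranging Clause]
A \emph{rearranging clause with $k\geq 1$ calls} is a clause
\[ p(s)\la p(t_1),\ldots,p(t_k) \]
with mode $p(\mathit{In})$, in which $s,t_1,\ldots,t_k$ are skeletons with the
same set of variables.
\end{definition}

We identify such a clause with the program consisting of it alone, and we
write $p(r,r')$ for $p([r|r'])$. With this convention both programs of the
introduction are rearranging clauses.

A rearranging clause is simply-moded and input-recursive. If the arguments of
a nonempty query are skeletons, then deadlock is the only way in which its
input-consuming derivations can end. Indeed, the arguments remain skeletons,
variable disjoint skeletons always unify, and there is no unit clause.

Fix a rearranging clause $c$. We write $r\to_i r'$ if $r=s\sigma$ and
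$r'=t_i\sigma$ for some $\sigma$. A \emph{chain} is a sequence
$r_0\to_{i_1}r_1\to_{i_2}\cdots$, and its length is its number of steps. Let
$\ell_c(r)$ be the supremum of the lengths of the chains starting in $r$.

\begin{lemma}
\label{lem:chains}
Let $c$ be a rearranging clause and let $r$ be a term.
\begin{itemize}
\item[(i)] The terms $r$ and $r^\circ$ start chains with the same sequences of
indices. A chain starting in a skeleton consists of skeletons with the same
variables.
\item[(ii)] If $r$ starts no infinite chain, then $\ell_c(r)<4^{\TSize(r)}$.
\item[(iii)] The clause $c$ is input terminating iff there is no infinite
chain. In this case $|p(r)|=\ell_c(r)$ is the least moded level mapping wrt.\
which $c$ is quasi recurrent.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $r=r^\circ\gamma$. Then $r$ is an instance of $s$ iff $r^\circ$ is. If
$r^\circ=s\sigma$, then $t_i\sigma$ is a skeleton with the same variables as
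$r^\circ$. Hence it is the skeleton of $t_i\sigma\gamma$, which is the $i$-th
successor of $r$. The statement follows by induction along the chain.

(ii) Let $N=\TSize(r)$. The skeletons along a chain from $r$ all have the same
size $N'\leq N$. Up to renaming, the number of skeletons of that size is the
$N'$-th Catalan number, which is at most $4^N$. So a chain of length $4^N$
contains two terms with the same skeleton. By (i), the steps between them can
be repeated forever.

(iii) An atom $p(r)$ admits an input-consuming step iff $r$ is an instance of
$s$. The step replaces it by $p(r_1),\ldots,p(r_k)$, where $r\to_i r_i$, and
does not affect the other atoms. By K\"onig's Lemma, a query has an infinite
input-consuming derivation iff the argument of one of its atoms starts an
infinite chain. Finally, quasi recurrency says that $|p(r)|>|p(r')|$ whenever
$r\to_i r'$. Any such mapping satisfies $|p(r)|\geq\ell_c(r)$. If there is no
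infinite chain, then $\ell_c$ is finite by (ii), and is itself such a mapping.
\end{proof}

\subsection{Calls as Elements of Thompson's Group}

Let $\Omega$ be the set of infinite binary sequences. The \emph{cone} of a
word $u$ is the set of sequences that begin with $u$. The cones of the leaves
of a skeleton partition $\Omega$, and every partition of $\Omega$ into
finitely many cones arises in this way.

\begin{definition}[Rearrangement]
Let $s$ and $t$ be skeletons with the same variables. The
\emph{rearrangement} $\map{s}{t}$ is the bijection of $\Omega$ that maps
$u\xi$ to $v\xi$, for all $\xi\in\Omega$, whenever $u$ and $v$ are the
positions of the same variable in $s$ and in $t$.
\end{definition}

We write maps on the right, so that $gg'$ means ``first $g$, then $g'$''. The
following facts are immediate from the definition.
\begin{itemize}
\item[(R1)] $\map{s}{t}\map{t}{r}=\map{s}{r}$, and $\map{s}{t}=1$ iff $s=t$.
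\item[(R2)] $\map{s\sigma}{t\sigma}=\map{s}{t}$ whenever $s\sigma$ is a
skeleton.
\end{itemize}
Any finite set of skeletons has a common instance which is a skeleton, namely
a sufficiently deep complete one. Hence the rearrangements form a group, in
which products and inverses are computable and equality is decidable. This is
Thompson's group $V$ \cite{CFP96}.

The \emph{calls} of a rearranging clause are the elements $g_i=\map{s}{t_i}$.
By (R2), any $g_1,\ldots,g_k\in V$ can effectively be written with a common
first component, so they are the calls of some rearranging clause. We write
$\{g_1,\ldots,g_k\}^+$ for the set of nonempty products of the $g_i$. Inverses
are not allowed in these products.

\begin{lemma}[Loop]
\label{lem:loop}
A rearranging clause with calls $g_1,\ldots,g_k$ is input terminating iff
$1\notin\{g_1,\ldots,g_k\}^+$.
\end{lemma}
\begin{proof}
By (R1) and (R2), every chain of skeletons $r_0\to_{i_1}\cdots\to_{i_n}r_n$
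satisfies
\begin{equation}
\label{eq:chain}
\map{r_0}{r_n}=g_{i_1}\cdots g_{i_n}.
\end{equation}
Suppose that the clause is not input terminating. By Lemma~\ref{lem:chains}
there is an infinite chain of skeletons with the same variables. There are
finitely many such skeletons, so one of them occurs twice. By
(\ref{eq:chain}), the product of the calls between the two occurrences is $1$.

Conversely, let $g_{i_1}\cdots g_{i_n}=1$ with $n\geq1$. Let $d$ be the
maximal length of a leaf of $s$, and let $r_0$ be complete of depth $nd$. A
skeleton whose leaves all have length at least $d$ is an instance of $s$, and
one step shortens the position of a variable by at most $d$. Hence the chain
$r_0\to_{i_1}\cdots\to_{i_n}r_n$ exists. By (\ref{eq:chain}) and (R1) we have
$r_n=r_0$, so there is an infinite chain.
\end{proof}

We shall often let an element $g\in V$ \emph{act inside the cone} of a word
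$u$. By this we mean the map that sends $u\xi$ to $u(\xi g)$ and fixes all
other sequences. If $g=\map{s}{t}$, this map is obtained by placing $s$ and
$t$ at position $u$ in two copies of a skeleton with fresh variables. So it
belongs to $V$, and it can be computed from $g$ and $u$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{One Recursive Call}
\label{sec:one}
%%%%%%%%%%%%%%%%%%%%%%%%

With one call, each term starts a single maximal chain, and one test query
decides termination.

\begin{theorem}
\label{thm:one}
Let $c$ be the rearranging clause $p(s)\la p(t)$, and let $r_0$ be complete of
depth $d=\TSize(s)$. Then $c$ is input terminating iff the maximal chain from
$r_0$ is finite, which is decidable. In that case there is a constant $K$ such
that $\ell_c(r)<K(\TSize(r)+1)$ for every term $r$.
\end{theorem}
\begin{proof}
Necessity and decidability of the condition follow from
Lemma~\ref{lem:chains}. Suppose that the chain from $r_0$ stops in $r_n$. It
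is enough to prove the bound on $\ell_c$. Let $g=\map{s}{t}$.

Since $r_n$ is not an instance of $s$, some variable occupies in $r_n$ an inner
position of $s$. Let $v$ be its position in $r_0$, so $\len(v)=d$. Each of the
$n$ steps changes the position of this variable by replacing a prefix that is
a leaf of $s$ by the corresponding leaf of $t$.

We carry out these replacements while reading $v$ as late as possible. Split
the current position into a \emph{buffer}, initially empty, and an unread
suffix of $v$. If a prefix of the buffer is a leaf of $s$, replace it.
Otherwise the buffer is an inner position of $s$. Call such a moment a
\emph{pause}, and move the next unread digit into the buffer, or stop if there
is none. After the $n$-th replacement only pauses occur. Hence there are $d+1$
pauses, at which $0,1,\ldots,d$ digits have been read.

As $s$ has $d$ inner positions, two pauses have the same buffer $\alpha$.
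Between them a nonempty word $\beta$ is read and some number $K$ of
replacements is made. We have $K\geq1$, since otherwise the buffer would have
grown. The replacements do not depend on the digits that are still unread at
the second pause. So $(\alpha\beta\xi)g^K=\alpha\xi$ for all $\xi$, and
therefore
\[ (\alpha\beta^j\xi)\,g^{jK}=\alpha\xi
   \qquad\mbox{for all $j\geq0$ and $\xi\in\Omega$.} \]

Now take a chain of length $jK$ from a skeleton $r$ to a skeleton $r'$. By
(\ref{eq:chain}), $\map{r}{r'}=g^{jK}$. Choose words $\delta,\delta'$ and a
leaf $u$ of $r$ with $\alpha\beta^j\delta=u\delta'$, and let $u'$ be the
corresponding leaf of $r'$. Then $\alpha\delta\xi=u'\delta'\xi$ for all $\xi$,
so $\alpha\delta=u'\delta'$. Comparing lengths, we obtain
\[ j\;\leq\; j\cdot\len(\beta)\;=\;\len(u)-\len(u')\;\leq\;\TSize(r). \]
This proves the bound for skeletons. Lemma~\ref{lem:chains}(i) extends it to
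all terms.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two Calls: Exponential Level Mappings}
\label{sec:exp}
%%%%%%%%%%%%%%%%%%%%%%%%

Both lower bounds use clauses of the same form. The two arguments of $p$
represent a tape. One call moves along the tape, and the other modifies a few
cells and moves back. We first describe the loops of such clauses.

\subsection{Tapes}

Let
\[ h=\map{\,[[X|L]\,|\,R]}{\;[L\,|\,[X|R]]\,} \]
be the call of \texttt{REVERSE}. It maps $00\xi$ to $10\xi$, $01\xi$ to
$0\xi$, and $1\xi$ to $11\xi$. For $j\in\mathbb{Z}$ define
\[ u_j=1^{j}0\quad\mbox{if } j\geq1,
   \qquad\qquad u_j=01^{-j}0\quad\mbox{if } j\leq0. \]
Thus $u_0,u_{-1},\ldots$ are the positions of the elements of the first list,
and $u_1,u_2,\ldots$ those of the second. We call the cone of $u_j$
\emph{cell $j$}. The cells are pairwise disjoint, and they cover $\Omega$
except for the sequences $0111\cdots$ and $1111\cdots$. The map $h$ fixes
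these two sequences and satisfies $(u_j\xi)h=u_{j+1}\xi$. In particular, $h$
has infinite order.

A \emph{pattern} is a function $\lambda:\mathbb{Z}\to V$ such that
$\lambda(j)=1$ for all but finitely many $j$. We denote by $\bar\lambda$ the
element of $V$ that acts as $\lambda(j)$ inside cell $j$, for every $j$.

\begin{lemma}[Tape]
\label{lem:tape}
Let $\lambda$ be a pattern, let $m\geq1$, and let $g=\bar\lambda h^{-m}$. Call
a nonempty sequence of integers $q_1,\ldots,q_n$ \emph{neutral} if
\[ \lambda(j+q_1)\cdots\lambda(j+q_n)=1\qquad\mbox{for all }j\in\mathbb{Z}. \]
\begin{itemize}
\item[(i)] If $1\in\{h,g\}^+$, then there is a neutral sequence whose minimum
is $0$.
\item[(ii)] If there is a neutral sequence with entries in $\{0,\ldots,m\}$,
then $1\in\{h,g\}^+$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $L_q=h^q\bar\lambda h^{-q}$. This element acts as $\lambda(j+q)$ inside
cell $j$ and fixes the two remaining sequences. So $q_1,\ldots,q_n$ is neutral
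iff $L_{q_1}\cdots L_{q_n}=1$.

(i) A product of $n$ factors $g$ and $n'$ factors $h$, in any order, can be
written as $L_{q_1}\cdots L_{q_n}h^{n'-mn}$. It maps cell $j$ onto cell
$j+n'-mn$. If the product is nonempty and equal to $1$, it follows that
$n'=mn$, that $n\geq1$, and that $q_1,\ldots,q_n$ is neutral. The sequence
remains neutral when its minimum is subtracted from every entry.

(ii) For $0\leq q\leq m$ we have $L_q=h^qgh^{m-q}\in\{h,g\}^+$.
\end{proof}

\subsection{The Program \texttt{COUNTER}}

\begin{theorem}
\label{thm:counter}
The program {\tt COUNTER} is input terminating. For each $n\geq1$ there is a
skeleton $r_n$ with $\TSize(r_n)=6n+13$ such that $|p(r_n)|\geq2^n$ for every
moded level mapping wrt.\ which {\tt COUNTER} is quasi recurrent.
\end{theorem}
\begin{proof}
The calls of \texttt{COUNTER} are $h$ and $\bar\lambda h^{-1}$, where
$\lambda(1)=h$, $\lambda(0)=\map{[A|B]}{[B|A]}$, and $\lambda(j)=1$ elsewhere.
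If a sequence $q_1,q_2,\ldots$ has minimum $0$, then
$\lambda(1+q_1)\lambda(1+q_2)\cdots$ is a positive power of $h$. So no such
sequence is neutral, and input termination follows from Lemmata~\ref{lem:tape}
and~\ref{lem:loop}.

For the lower bound, let $c_0,\ldots,c_{n+1}$ be variable disjoint variants of
\[ [\,[X_1,X_2,X_3|Y]\;|\;[X_4|Z]\,]. \]
We regard each $c_i$ as a pair of stacks, of heights $3$ and $1$. Let $r_n$ be
the pair of the lists $[c_1,\ldots,c_{n+1}|L]$ and $[c_0|R]$. Its size is
$6(n+2)+1$.

Say that we are \emph{at $i$} when the two lists are $[c_{i+1},\ldots|L]$ and
$[c_i,\ldots,c_0|R]$, with the current values of the elements. The head of the
clause matches at $i\in\{0,\ldots,n\}$ provided that the first stack of $c_i$
is nonempty. Call~1 takes us to $i+1$. Call~2 \emph{moves} one item of $c_i$
from its first stack to its second, \emph{swaps} the two stacks of $c_{i+1}$,
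and takes us to $i-1$.

Define sequences of calls by letting $T_0$ be empty and
\[ T_{j+1}=1\,T_j\,2\;\;1\,T_j\,2. \]
The length of $T_n$ is $4(2^n-1)\geq2^n$. We check that $T_n$ can be executed
from $r_n$. Every occurrence of $T_j$ in its recursive expansion starts and
ends at $n-j$, so we stay between $0$ and $n$. Call~2 is never made at $0$, so
$c_0$ does not change.

For $1\leq i\leq n$, the element $c_i$ undergoes a move when call~2 is made at
$i$, and a swap when call~2 is made at $i-1$. The former happens exactly twice
in each occurrence of $T_{n-i+1}$. The latter happens exactly when such an
occurrence has just been completed and $i\geq2$. Hence the operations on $c_i$
follow the cycle move, move, swap, and its stack heights cycle through
$(3,1)$, $(2,2)$ and $(1,3)$. Its first stack is never empty.

So $r_n$ starts a chain of length at least $2^n$, and
Lemma~\ref{lem:chains}(iii) concludes the proof.
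\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Two Calls: Undecidability}
\label{sec:undec}
%%%%%%%%%%%%%%%%%%%%%%%%

A familiar way to simulate many instructions by two is to let one instruction
rotate a table and the other execute the selected entry. Here this meets an
obstacle. A rearranging clause cannot branch on its data, so every entry of
the table is executed, each on a different cell. A loop must restore all these
cells, and not only the one in which the intended computation takes place.

We arrange for the unwanted effects to have order at most two, so that they
vanish when the computation is repeated. The difficulty is to do so without
introducing loops that correspond to no computation.

\subsection{From Many Generators to Two}

By an \emph{involution} we mean an element whose square is $1$.

\begin{lemma}[Two Generators]
\label{lem:two}
Let $b_1,\ldots,b_k\in V$, with $k\geq1$, be involutions, and let $B$ be the
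group they generate. Let $e\in V$, and let $\tau\in V$ be an involution such
that $\tau e\tau=e^{-1}$. From these elements one can compute $g\in V$ with
the following properties.
\begin{itemize}
\item[(i)] If $1\in\{h,g\}^+$, then $e\beta_1e\beta_2\cdots e\beta_n=1$ for
some $n\geq1$ and $\beta_1,\ldots,\beta_n\in B$.
\item[(ii)] If $e\in B$, then $1\in\{h,g\}^+$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a_0=0$, and let $a_i=4^i$ for $1\leq i\leq k$. Define a pattern by
\[ \lambda(0)=e,\qquad \lambda(a_i)=b_i,\qquad \lambda(-a_i)=\tau
   \qquad(1\leq i\leq k), \]
and $\lambda(j)=1$ elsewhere. Put $m=a_k$ and $g=\bar\lambda h^{-m}$.

(i) By Lemma~\ref{lem:tape}(i) there is a neutral sequence with minimum $0$.
Consider its product for $j=0$. The pattern is evaluated only at nonnegative
numbers, and at least once at $0$. So each factor is $e$ or belongs to $B$,
and at least one factor is $e$. A cyclic shift of this product has the
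required form.

(ii) Since the $b_i$ are involutions, there are indices $i_1,\ldots,i_n$ with
$e\,b_{i_1}\cdots b_{i_n}=1$. For $j\in\mathbb{Z}$ put
\[ P_j=\lambda(j+a_0)\,\lambda(j+a_{i_1})\cdots\lambda(j+a_{i_n}). \]
We show that $P_j^2=1$ for every $j$. The sequence
$a_0,a_{i_1},\ldots,a_{i_n}$, written twice, is then neutral, and
Lemma~\ref{lem:tape}(ii) applies. We use the following consequence of the
uniqueness of base~$4$ expansions.
\begin{itemize}
\item[$(*)$] A sum of at most three of the numbers $a_1,\ldots,a_k$, with
repetitions allowed, determines its summands up to order.
\end{itemize}
There are three cases.

$(a)$ $j=0$. Then $P_j=e\,b_{i_1}\cdots b_{i_n}=1$.

$(b)$ $j=-a_i$ with $i\geq1$. The first factor of $P_j$ is $\tau$. Each later
factor is $\lambda(a_l-a_i)$ for some $l\geq1$. This is $e$ if $l=i$.
Otherwise it is $1$, because by $(*)$ the number $a_l-a_i$ is not of the form
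$\pm a_{i'}$. So $P_j=\tau e^\nu$ for some $\nu\geq0$, and
$P_j^2=e^{-\nu}e^\nu=1$.

$(c)$ None of the numbers $j+a_0,\ldots,j+a_k$ is $0$. If none of them is among
$a_1,\ldots,a_k$ either, then $P_j$ is a power of $\tau$. Otherwise let
$j+a_l=a_i$, where $l\geq0$ and $i\geq1$. We claim that $\lambda(j+a_{l'})=1$
for every $l'\neq l$ in $\{0,\ldots,k\}$. If not, then $j+a_{l'}=\pm a_{i'}$
for some $i'\geq1$. The minus sign gives $a_l=a_i+a_{i'}+a_{l'}$, which
contradicts $(*)$. The plus sign gives $a_i+a_{l'}=a_{i'}+a_l$. By $(*)$ and
$l'\neq l$ this forces $l=i$, hence $j=0$, which is excluded. This proves the
claim, so $P_j$ is a power of $b_i$. In both subcases $P_j^2=1$.
\end{proof}

\subsection{Encoding a Word Problem}

Lemma~\ref{lem:two} leaves a gap between its two conditions. We now construct
instances that never fall into this gap.

We rely on the Novikov--Boone theorem in the following form
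\cite[Chapter~12]{Rot95}. There is a finitely presented group
\[ \Gamma=\langle x_1,\ldots,x_d\mid\mathcal{R}\rangle \]
such that the set of words in the $x_i^{\pm1}$ that represent $1$ in $\Gamma$
is $\Sigma^0_1$-complete under many-one reductions. We fix such a
presentation. We also need the following standard fact.

\begin{lemma}
\label{lem:free}
For every $M$, the group $V$ contains a free product of $M$ groups of order
two.
\end{lemma}
\begin{proof}
For $1\leq i\leq M$ let $C_i$ be the cone of $1^i0$. Its complement is a
disjoint union of $i+1$ cones. Split $C_i$ into $i+1$ cones as well, and
exchange the two families in pairs by prefix replacement. This defines an
involution $y_i\in V$ which maps the complement of $C_i$ onto $C_i$. The $C_i$
are pairwise disjoint, and none contains $000\cdots$. Hence a nonempty product
$y_{i_1}\cdots y_{i_n}$, in which adjacent indices differ, maps $000\cdots$
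into $C_{i_n}$. So it is not the identity.
\end{proof}

\begin{lemma}[Separation]
\label{lem:sep}
There are a group $B\leq V$ generated by finitely many involutions, an
involution $\tau\in V$, and an algorithm that assigns to each word $\omega$ in
the $x_i^{\pm1}$ an element $e\in V$ with $\tau e\tau=e^{-1}$, such that:
\begin{itemize}
\item[(i)] if $\omega=1$ in $\Gamma$, then $e\in B$;
\item[(ii)] if $\omega\neq1$ in $\Gamma$, then $e\beta_1\cdots e\beta_n\neq1$
for all $n\geq1$ and $\beta_1,\ldots,\beta_n\in B$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:free}, fix a free product $\Lambda\leq V$ of groups of order
two, with generating set $Y=\{y_0,y_0',\ldots,y_d,y_d'\}$. Put $z=y_0y_0'$. For
a word $\rho$ in the $x_i^{\pm1}$, let $\hat\rho\in\Lambda$ be the result of
substituting $y_iy_i'$ for each $x_i$.

We regard $\Lambda\times\Lambda\times\Lambda$ as a subgroup of $V$ by letting
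the three components act inside the cones of $0$, $10$ and $11$. Let $\tau$
exchange $0\xi$ with $11\xi$ and fix $10\xi$. Conjugation by $\tau$ then
exchanges the first and third components. Let $B$ be generated by the
involutions
\[ (y,y,1),\qquad(\hat\rho\,y\,\hat\rho^{-1},y,1),\qquad(1,1,y)
   \qquad(y\in Y,\ \rho\in\mathcal{R}). \]
Given $\omega$, define
\[ w=(\hat\omega\,z\,\hat\omega^{-1}z)^6z^{-12}
   \qquad\mbox{and}\qquad e=(w,1,w^{-1}). \]
The element $e$ is computable from $\omega$, and $\tau e\tau=e^{-1}$.

(i) Let $N=\{\alpha\in\Lambda\mid(\alpha,1,1)\in B\}$. This subgroup is normal
in $\Lambda$, because $B$ contains $(\gamma,\gamma,1)$ for every
$\gamma\in\Lambda$. Multiplying generators of the first two kinds, we find
that $\hat\rho\,y\,\hat\rho^{-1}y\in N$ for all $y\in Y$ and
$\rho\in\mathcal{R}$. So each $\hat\rho$ with $\rho\in\mathcal{R}$ is central
in $\Lambda/N$.

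If $\omega=1$ in $\Gamma$, then $\hat\omega$ is a product of conjugates of
these elements and their inverses, so it too is central in $\Lambda/N$. Modulo
$N$ we then have $w=z^{12}z^{-12}=1$. Thus $(w,1,1)\in B$. The generators of
the third kind give $(1,1,w^{-1})\in B$, and therefore $e\in B$.

(ii) Let $S$ be the group of all permutations of the set $\Gamma$. Let
$D=\langle y_0,y_0'\rangle$, an infinite dihedral group in which $z$ has
infinite order. Every permutation is a product of two involutions, because on
each of its cycles, finite or infinite, it is a product of two reflections.
Since $\Lambda$ is a free product, there is therefore a homomorphism
\[ \pi:\Lambda\to S*D \]
into the free product of $S$ and $D$ with two properties: it is the identity
on $D$, and for $i\geq1$ it maps $y_iy_i'$ to the element of $S$ given by right
multiplication by $x_i$.

We have $\pi(\hat\rho)=1$ for $\rho\in\mathcal{R}$. Hence the first two
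components of each generator of $B$, and so of each element of $B$, have the
same image under $\pi$. Moreover, since $\omega\neq1$ in $\Gamma$, the element
$\sigma=\pi(\hat\omega)$ of $S$ is nontrivial.

For $\gamma\in S*D$, let $f(\gamma)$ be the number of syllables equal to $z$
in the reduced form of $\gamma$, minus the number of syllables equal to
$z^{-1}$. When two reduced forms are multiplied, some pairs of mutually
inverse syllables cancel, which does not change the total count. After that,
at most two syllables merge into one. Hence
\begin{equation}
\label{eq:quasi}
-3\;\leq\; f(\gamma\gamma')-f(\gamma)-f(\gamma')\;\leq\;3.
\end{equation}
The reduced form of $\pi(w)$ is
$(\sigma z\sigma^{-1}z)^5\,\sigma z\sigma^{-1}z^{-11}$, so $f(\pi(w))=11$.

Suppose now that $e\beta_1\cdots e\beta_n=1$, and let $\gamma_i$ be the common
image under $\pi$ of the first two components of $\beta_i$. The second and the
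first component of the equation give, respectively,
\[ \gamma_1\cdots\gamma_n=1\qquad\mbox{and}\qquad
   \pi(w)\gamma_1\cdots\pi(w)\gamma_n=1. \]
Applying (\ref{eq:quasi}) to the former, we get
$\sum_if(\gamma_i)\geq-3(n-1)$. Applying it to the latter, we get
\[ 0\;\geq\;11n+\sum_if(\gamma_i)-3(2n-1)\;\geq\;2n+6, \]
which is a contradiction.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}
\label{thm:group}
The set $\{g\in V\mid1\in\{h,g\}^+\}$ is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
The set is recursively enumerable, since equality in $V$ is decidable. Given a
word $\omega$, compute $e$ by Lemma~\ref{lem:sep}, and then $g$ by
Lemma~\ref{lem:two}. If $\omega=1$ in $\Gamma$, then $e\in B$, and so
$1\in\{h,g\}^+$. If $\omega\neq1$ in $\Gamma$, then Lemma~\ref{lem:sep}(ii) and
Lemma~\ref{lem:two}(i) give $1\notin\{h,g\}^+$.
\end{proof}

\begin{theorem}
\label{thm:main}
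For programs consisting of one rearranging clause with two calls, input
termination and quasi recurrency are $\Pi^0_1$-complete. This remains true if
the head and the first call are required to form an instance of
$p([X|L],R)\la p(L,[X|R])$.
\end{theorem}
\begin{proof}
The two properties coincide by Theorem~\ref{thm:ber}, and they are in
$\Pi^0_1$ by Lemma~\ref{lem:loop}. Given $g\in V$, instantiate the pairs of
skeletons defining $h$ and $g$ so that they have the same first component. By
(R2) this yields a rearranging clause of the stated form whose calls are $h$
and $g$. By Lemma~\ref{lem:loop} it is input terminating iff
$1\notin\{h,g\}^+$. Hardness now follows from Theorem~\ref{thm:group}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applicability}
\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%

We now spell out what our results exclude. Theorem~\ref{thm:counter} shows that
Theorem~\ref{thm:ber} becomes false, already for one rearranging clause, if
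level mappings are required to be bounded by a polynomial in the size of the
input. Theorem~\ref{thm:main} shows that no richer family of level mappings
leads to a complete effective method.

\begin{corollary}
\label{cor:methods}
\mbox{}
\begin{itemize}
\item[(i)] Every recursively enumerable set of input terminating programs
misses an input terminating rearranging clause with two calls.
\item[(ii)] There is no computable function $F$ such that every rearranging
clause $c$ with two calls that is not input terminating has an infinite
input-consuming derivation from some $p(r)$ with $\TSize(r)\leq F(c)$.
\end{itemize}
\end{corollary}
\begin{proof}
If (i) failed, a $\Pi^0_1$-complete set would be recursively enumerable. If
(ii) failed, we could decide input termination by inspecting the finitely many
skeletons of size at most $F(c)$, using Lemma~\ref{lem:chains}.
\end{proof}

The obstacle does not lie in finding a level mapping. The function
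$\min(\ell_c(r),4^{\TSize(r)})$ is computable from $c$ and $r$, and by
Lemma~\ref{lem:chains} it witnesses quasi recurrency whenever any level
mapping does. What cannot be decided is whether it decreases on all instances
of the clause.

Non-ground queries are not the source of the difficulty either.

\begin{corollary}
Assume that the language contains a constant. For a rearranging clause with
two calls, it is undecidable whether all SLD-derivations from ground queries,
under all selection rules, are finite.
\end{corollary}
\begin{proof}
The resolvents of a ground query are ground, so all its derivations are
input-consuming. Conversely, by Lemma~\ref{lem:chains}(i), an infinite chain
of skeletons remains a chain when all variables are replaced by the constant.
So the property is equivalent to input termination.
\end{proof}

Bezem \cite{Bez93} proved that a program has this last property iff it is
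recurrent. So recurrency is undecidable for the same clauses.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Related Works}
\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%

For single rearranging clauses we have located the point at which the
characterization of \cite{BER02} ceases to be effective. With one recursive
call, termination is decidable and levels grow linearly. With two, termination
is undecidable and levels may have to grow exponentially.

The starting point of this work is \cite{BER02}, which builds on the
termination method of Smaus \cite{Sma99}. Bossi, Etalle, Rossi and Smaus
\cite{BERS04} later removed the restriction to input-recursive programs. Their
criterion, simple acceptability, combines a level mapping with a model and
characterizes termination of simply-moded programs on simply-moded queries;
see also the survey \cite{PRS02}. Since it is exact, it is undecidable on
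rearranging clauses with two calls as well.

Several small systems are known to have an undecidable termination problem.
Devienne, Leb\`egue and Routier \cite{DLR93} proved this for one binary clause
and a given goal. Their proof uses full unification and a non-linear goal.
Dauchet \cite{Dau92} proved it for one rewrite rule, which may copy subterms
and may be applied at any position. Caron \cite{Car91} proved it for
length-preserving string rewriting systems, whose rules test the letters of an
alphabet. In the language of rewriting, Theorem~\ref{thm:main} concerns two
linear, size-preserving rules with the same left-hand side, over one binary
symbol, applied only at the root.

On the decidable side, Devienne \cite{Dev90} treats one binary clause with a
linear goal and obtains linear bounds. Theorem~\ref{thm:one} is in the spirit
of that work. The dichotomy in its proof is also a known property of the
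dynamics of elements of $V$ \cite{Bri04}.

The closest earlier result on the algebraic side is that of Bell and Potapov
\cite{BP10}. They show that it is undecidable whether a semigroup generated by
48 elements of a direct product of two free groups contains the identity. This
product embeds in $V$, so their theorem and Lemma~\ref{lem:loop} give the
bound of 48 calls mentioned in the introduction. Ko, Niskanen and Potapov
\cite{KNP18} lowered the number of generators to eight in the corresponding
problem for $4\times4$ integer matrices. We know of no earlier undecidability
result for two generators in $V$, and our proof uses neither of these papers.
It says nothing about matrices. Belk and Bleak \cite{BB17} showed that in the
larger Brin--Thompson group $2V$ the problem is undecidable for a single
generator. By Theorem~\ref{thm:one}, this does not happen in $V$.

Some ingredients of our proof are borrowed. The reading of linear rewrite rules
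as elements of Thompson's groups is classical; see \cite{Deh05}. The tape of
Section~\ref{sec:exp} is a known embedding of wreath products in $V$; see
\cite{BS13}. Placing generators at sparse positions of a wreath product goes
back to Neumann and Neumann \cite{NN59}. The group $B$ is a variant of
Mihailova's fibre product \cite{Mih58}, and $f$ is a quasimorphism of the kind
introduced by Rolli \cite{Rol09}. The usual two-generator embeddings recover
the original generators as commutators, and so depend on inverses, which a
clause cannot invoke. The new step is Lemma~\ref{lem:two}, where the
involutions $\tau$ are placed on one side of the pattern only. They cancel the
unwanted effects of a genuine computation, but cannot affect the cell singled
out by the smallest offset.

Our clauses change the order of their variables, and the proof depends on this
through its use of involutions. Clauses that only change the bracketing
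correspond to Thompson's group $F$, which has no nontrivial elements of finite
order. We leave open whether their input termination is decidable.

\end{document}
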